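# The Possible Learning Curves of Bayesian Bias Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hierarchical Bayesian model of bias learning, the risk of a learner that sees $m$ examples of each of $n$ related tasks forms a table indexed by $n$ and $m$. This paper asks which tables can occur. The extra risk caused by not knowing the true prior is characterised completely, by two monotonicity and concavity conditions. The instantaneous risk after the first example is also characterised completely. The cumulative risk per example is shown to lie within a sharp factor $e/(e-1)$ of a lower envelope of laws of the form $\varepsilon+(a+b/n)/m$, and this envelope is itself attainable. These answers depend on all tasks having the same sample size. For five tasks with unequal sample sizes the question is undecidable.

## 1 Introduction

A learner facing several related tasks can use all of their data to discover what they have in common. In Baxter's Bayesian account of this process [5, 6], the tasks are drawn from an unknown *objective* prior, on which the learner places a hyper-prior. For smooth models with $a$ parameters per task and $b$ shared hyper-parameters, he found under regularity assumptions that the risk per task after $m$ examples of each of $n$ tasks is
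$$\overline R_{n,m}=\frac1{2m}\left(a+\frac bn\right)+o\left(\frac1m\right).\tag{1}$$

Later work has estimated or bounded such risks in many other models (see *e.g.* [2, 9]). It does not tell us which features of (1) belong to bias learning itself and which belong to the model chosen. Can two tasks be learnt from fewer examples in total than one? Must the benefit of extra tasks look like $b/n$? These questions lead to a converse problem that does not seem to have been studied: *given a table of numbers indexed by $n$ and $m$, is it the table of risks of some hierarchical model?* A table will be called *attainable* if models approximate it arbitrarily well.

Risks under logarithmic loss are mutual informations, so there is reason to expect a complicated answer. Joint entropies obey infinitely many independent linear inequalities [13], and even strong symmetry assumptions rarely reduce them to the elementary ones [8]. We will see that the problem nevertheless has a simple solution. Let $B_{n,m}$ be the cumulative risk that the learner would save by knowing the true prior. A table is attainable as $B$ if and only if it is non-decreasing and concave in $n$, and
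$$\frac{B_{n,m}-B_{n,m-1}}{n}\quad\text{is non-negative and non-increasing in } n.\tag{2}$$
For the instantaneous risks $\overline R_{n,m}\ge0$ with $m\ge1$, the only constraint is monotonicity in each index. So nothing resembling (1) is forced on them.

The form of (1) returns in the total cumulative risk $C_{n,m}$. Every model determines a set of non-negative triples $(a,b,\varepsilon)$ such that, for all $n$ and $m$ in the table,
$$\left(1-\frac1e\right)\min\left[\varepsilon+\frac1m\left(a+\frac bn\right)\right]\le\frac{C_{n,m}}{nm}\le\min\left[\varepsilon+\frac1m\left(a+\frac bn\right)\right].\tag{3}$$
The constant cannot be improved, and the upper bound is itself attainable. The expected complications appear once the tasks have different sample sizes: every information inequality can then be encoded in the risks of five tasks.

Section 2 sets up the problem and relates it to earlier work. Section 3 characterises $B$, using a family of linear regression models. Section 4 applies the same family to the instantaneous and cumulative risks and states the result for unequal sample sizes, whose proof is in section 6.

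### 1.1 Notation

Write $[k]=\{1,\dots,k\}$, $x_+=\max(x,0)$ and $\Delta\psi(k)=\psi(k)-\psi(k-1)$. A function $\psi$ on consecutive integers is *concave* if $\Delta\psi$ is non-increasing. Entropy and mutual information are denoted by $H$ and $I$.

A *table* is a real array $T_{n,m}$ indexed by $[N]\times[M]$, where $N$ and $M$ are arbitrary but finite. We always extend it by $T_{0,m}=T_{n,0}=0$.

## 2 The Basic Model

A hierarchical model has three levels, each a complete separable metric space. A prior $\pi$ is drawn from the hyper-prior. Given $\pi$, tasks $\theta_1,\theta_2,\dots$ are drawn independently from $P_{\Theta|\pi}$. Given the tasks, examples $z_{ij}$ are drawn independently from $P_{Z|\theta_i}$. Our only assumption is that $I(\theta_1;z_{11})<\infty$.

Let $z^{(n,m)}=(z_{ij})_{i\le n,j\le m}$ be an $(n,m)$-sample, with columns $z^n_j$. The instantaneous risk of [5], averaged over the true prior, is
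$$\overline R_{n,m}=\tfrac1n I\big(\theta^n;z^n_{m+1}\mid z^{(n,m)}\big).$$
The cumulative risk over all $n$ tasks is
$$C_{n,m}=n\sum_{k=0}^{m-1}\overline R_{n,k}=I\big(\theta^n;z^{(n,m)}\big).$$
A learner that knows the prior has cumulative risk $A_m=I(\theta_1;z^{(1,m)}\mid\pi)$ on each task. By the chain rule, the cost of having to learn the prior is
$$B_{n,m}=C_{n,m}-nA_m=I\big(\pi;z^{(n,m)}\big).\tag{4}$$

### 2.1 Attainable Tables

**Definition 1.** A table is *attainable as $B$* if it is a limit of the tables $B$ of hierarchical models. Attainability as $C$, as the pair $(C,A)$, and as $(\overline R_{n,m})_{m\ge1}$ is defined in the same way.

Limits are needed only at the boundary.

**Lemma 1.** *In each case the attainable tables form a closed convex cone. Every interior point of the cone is exactly the table of some model.*

**Proof.** Running independent models side by side adds their tables. A model can also be switched on with probability $t$, by a coin that forms part of $\pi$ and is reported in every example. This multiplies each table by $t$ and adds the entropy of the coin to $B$ and $C$. Take $j$ copies of a model with table $T$ and put $t=s/j$. The resulting table is continuous in $s$ and tends to $sT$ as $j\to\infty$, uniformly for bounded $s$. This proves the first claim.

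An interior point $T$ is the sum of a basis $T_1,\dots,T_d$ of attainable tables. The construction above gives a continuous map $\Phi$ from $[0,2]^d$ to tables of models, uniformly as close as we wish to $s\mapsto\sum s_iT_i$. In the coordinates of this basis, $s\mapsto s-\Phi(s)+T$ maps the cube into itself. Brouwer's theorem gives an $s$ with $\Phi(s)=T$. $\square$

### 2.2 Diminishing Returns

Two properties of a table $T$ will recur.

* **(P1)** For each $m$, $T_{n,m}$ is non-decreasing and concave in $n\in\{0,\dots,N\}$.
* **(P2)** For each $m\in[M]$, $(T_{n,m}-T_{n,m-1})/n$ is non-negative and non-increasing in $n\in[N]$.

**Lemma 2.** *In every model, $\overline R_{n,m}$ is non-increasing in $n$ and in $m$, and both $B$ and $C$ satisfy (P1) and (P2).*

**Proof.** For a finite set $S$ of positions $(i,j)$, let $h(S)=I(\theta_1,\theta_2,\dots;z_S)$. For a position $c\notin S$, conditional independence gives
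$$0\le h(S\cup\{c\})-h(S)=C_{1,1}-I(z_c;z_S).\tag{5}$$
This increment can only fall as $S$ grows. Also, $h$ is unchanged by permuting the tasks, or the examples within a task. Hence $C$ satisfies (P1).

Add column $m+1$ to an $(n,m)$-sample one entry at a time. By (5) and symmetry, the $i$th increment is non-increasing in each of $i$, $n$ and $m$. The average of these increments over $i\le n$ is $\overline R_{n,m}$, which is therefore non-increasing in $n$ and $m$. In particular $C$ satisfies (P2).

Subtracting $nA_m$ preserves concavity in $n$ and the monotonicity required in (P2). Finally, $B$ is non-decreasing in both indices by (4). $\square$

### 2.3 Relationship to entropy regions and existing work on learning curves

Lemma 2 uses only standard facts, and the monotonicity of prior-averaged Bayesian learning curves is well known [18]. The decomposition (4) appears in Jeon *et al.* [9], who bound both of its parts above and below by rate-distortion functions of a given model. Our task is to construct a model from given risks.

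The closest results of that kind concern symmetric entropy functions. Chen and Yeung [8] consider four or more variables whose joint entropies are invariant under permutations within the blocks of a partition. They show that Shannon's inequalities describe the closure of this set exactly when there is one block, or two blocks of which one is a singleton. The one-block case is the analogue of our problem for a single task. Further symmetry groups on six and seven variables are classified in [10]. These results do not cover a sample with two nested levels of symmetry and arbitrarily many entries.

Several of our tools come from elsewhere. The interior-point statement in lemma 1 parallels a theorem of Matúš [14]. The rank calculation in theorem 4 uses the representation of gammoids [12], and lemma 5 is an instance of Topkis's lattice argument [17]. The lower bound in (3) uses the greedy recursion of [15], in the way it is used for correlation gaps [1, 7]. Section 6 uses Shamir's secret sharing [16] and the extraction of common information from [11].

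## 3 The Cost of Learning the Prior

**Theorem 3.** *A table is attainable as $B$ if and only if it satisfies (P1) and (P2). If all the inequalities in (P1) and (P2) are strict, it is exactly the table $B$ of some model.*

The proof has two steps. We first build models whose risks are lower envelopes of a special kind. We then show that every table satisfying (P1) and (P2) becomes such an envelope when a suitable cost per task is added.

**Theorem 4.** *Let $0\le b_1\le\dots\le b_K$, and let $\psi_1,\dots,\psi_K$ be functions on $\{0,\dots,M\}$ that vanish at $0$. Suppose that $r_j(k)=\Delta\psi_j(k)$ is non-negative and non-increasing in both $j$ and $k$. Then the pair*
$$C_{n,m}=\min_j\,[\,b_j+n\psi_j(m)\,],\qquad A_m=\psi_K(m)\tag{6}$$
*is attainable.*

One may read (6) as a choice of how much bias to learn. For a single payment of $b_j$, the learner obtains the cumulative risk $\psi_j$ on every task.

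**Proof.** Multiplying the $b_j$ and $r_j(k)$ by a large number and rounding down preserves the hypotheses. So by lemma 1 we may assume they are integers. Put $L=b_1+r_1(1)+1$, and adjoin $b_0=0$ and $r_0(k)=L$. This leaves the minimum in (6) unchanged for $n,m\ge1$.

*The model.* A task has weights $w_{\ell s}$ for $\ell\in[L]$ and $s\in[M]$. The *level* of $w_{\ell s}$ is the least $j$ with $r_j(s)<\ell$, or $\infty$ if there is none. Let $d_{j\ell}$ be the number of $s$ for which $w_{\ell s}$ has level greater than $j$. These are the $s$ with $r_j(s)\ge\ell$, and they form an initial segment of $[M]$. Hence
$$\sum_{\ell=1}^L\min(m,d_{j\ell})=\sum_{s=1}^m r_j(s)=\psi_j(m).\tag{7}$$

Let $\pi$ be a standard Gaussian vector in $\mathbb R^{b_K}$. A weight of finite level $j$ is
$$w_{\ell s}=\sum_{t\le b_j}\tau_{\ell st}\,\pi_t,$$
where each task draws its own coefficients $\tau$ independently and uniformly from $[q]$. A weight of level $\infty$ equals an independent standard Gaussian $v_{\ell s}$, private to the task. Put $\theta=(\pi,v,\tau)$. An example is $z=(x,\tau,y)$, where $x$ is uniform on $[q]^{L\times M}$ and
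$$y_\ell=\sum_s x_{\ell s}w_{\ell s}+\sigma\xi_\ell,$$
with independent standard Gaussian noise $\xi_\ell$.

*Reduction to a rank.* Given all the $x$'s and $\tau$'s of an $(n,m)$-sample, let $G$ be the matrix that maps $\pi$ and the private variables to the $nmL$ noiseless outputs. Then
$$C_{n,m}=nH(\tau)+\tfrac12\,\mathbb E\log\det\big(I+\sigma^{-2}GG^{\mathsf T}\big).$$
There are finitely many possible $G$, so
$$\lim_{\sigma\to0}\frac{C_{n,m}}{\log(1/\sigma)}=\mathbb E\operatorname{rank}G.\tag{8}$$
A fixed non-zero polynomial vanishes on a fraction $O(1/q)$ of a grid with side $q$. Thus as $q\to\infty$ the right side of (8) tends to the *generic rank* of $G$, its maximum rank over all real $x$'s and $\tau$'s.

The same argument applies to $A_m$, with only the private columns of one task retained. That matrix has unconstrained diagonal blocks of size $m\times d_{K\ell}$, so its generic rank is $\psi_K(m)$ by (7). By lemma 1 it remains to show that the generic rank of $G$ is the minimum in (6).

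*Upper bound.* The columns for $\pi_1,\dots,\pi_{b_j}$ contribute at most $b_j$ to the rank. When these coordinates are zero, all weights of level at most $j$ vanish. The $m$ outputs with index $\ell$ in any one task then depend on only $d_{j\ell}$ weights. By (7) the rank is at most $b_j+n\psi_j(m)$.

*Lower bound.* Form a directed graph with three layers: the Gaussian coordinates, the weights of all $n$ tasks, and the outputs. Join each coordinate to the weights in which it appears, and each weight to the outputs in which it appears. Let $p$ be the largest number of vertex-disjoint paths from the first layer to the third. Set the $x$'s and $\tau$'s along such a family of paths to $1$ and all others to $0$. The resulting $G$ has rank $p$.

By Menger's theorem, some set $S$ of $p$ vertices meets every path from the first layer to the third. Let $j$ be the largest index with $\pi_1,\dots,\pi_{b_j}\in S$. Every weight of finite level greater than $j$ is joined to a coordinate outside $S$.

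Fix a task and an index $\ell$, and suppose that one of the $m$ corresponding outputs is outside $S$. Then for each of the $d_{j\ell}$ corresponding weights of level greater than $j$, the set $S$ contains either that weight or its private coordinate. So each task and index account for at least $\min(m,d_{j\ell})$ vertices of $S$. No vertex is counted twice, and none is a coordinate of $\pi$. Hence $p\ge b_j+n\psi_j(m)$. $\square$

To put a given table $T$ into the form (6), define for $b\ge0$
$$\psi_b(m)=\max_{n\in[N]}\frac{(T_{n,m}-b)_+}{n}.\tag{9}$$
This is the least non-negative cost per task that, together with a shared cost $b$, dominates column $m$ of $T$. Note that $\psi_b(0)=0$.

**Lemma 5.** *If $T$ satisfies (P2) and $u<v$, then $\psi_b(v)-\psi_b(u)$ is non-negative and non-increasing in $b$.*

**Proof.** Put $J(1/n,m)=T_{n,m}/n$ and $J(0,m)=0$. Then
$$\psi_b(m)=\max_x\,[J(x,m)-bx],$$
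where $x$ ranges over $\{0,1/N,\dots,1/2,1\}$. By (P2), $J(x,v)-J(x,u)$ is non-negative and non-decreasing in $x$. The first claim follows.

For $b<b'$ we must show that
$$\psi_b(v)+\psi_{b'}(u)-\psi_b(u)-\psi_{b'}(v)\ge0.$$
Let $x$ attain $\psi_b(u)$ and let $x'$ attain $\psi_{b'}(v)$. Bound $\psi_b(v)$ below using $\max(x,x')$, and $\psi_{b'}(u)$ below using $\min(x,x')$. If $x\le x'$, the left side is at least $(b'-b)(x'-x)$. If $x>x'$, it is at least
$$[J(x,v)-J(x,u)]-[J(x',v)-J(x',u)].$$
Both quantities are non-negative. $\square$

**Proof of theorem 3.** Necessity is lemma 2. Conversely, let $T$ satisfy (P1) and (P2). By (9), $T_{n,m}\le b+n\psi_b(m)$ for every $b\ge0$.

Given $(n,m)$, put $s=T_{n,m}-T_{n-1,m}$ and $b=T_{n,m}-ns$. By (P1), both are non-negative and $b+n's\ge T_{n',m}$ for all $n'$, with equality at $n'=n$. Thus $\psi_b(m)=s$. List these intercepts $b$, together with $\max T$, as $b_1\le\dots\le b_K=\max T$. Then
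$$T_{n,m}=\min_j\,[\,b_j+n\psi_{b_j}(m)\,],\qquad \psi_{b_K}=0.$$

The increments $\Delta\psi_{b_j}(k)$ lie in $[0,b_K]$, and by lemma 5 they are non-increasing in $j$. They need not be monotone in $k$. To correct this, define $\alpha$ by $\alpha(0)=0$ and $\Delta\alpha(k)=(M-k)b_K$. The functions $\psi_{b_j}+\alpha$ satisfy all the hypotheses of theorem 4. Hence the pair
$$C_{n,m}=T_{n,m}+n\alpha(m),\qquad A_m=\alpha(m)$$
is attainable, and (4) gives $B=T$. The last claim follows from lemma 1. $\square$

### 3.1 Example: the worth of a task

Suppose that a task with $m$ examples counts as $\gamma(m)$ units of evidence about the prior, so that
$$B_{n,m}=f\big(n\gamma(m)\big).$$
Here $f$ is continuous, concave and non-decreasing, and $f(0)=\gamma(0)=0$. The choice $f(t)=\frac b2\log(1+t)$ gives the $\frac b2\log n$ growth found in [5].

If $\gamma$ is non-decreasing then (P1) holds. So does (P2), because the quantity appearing there is $\int_{\gamma(m-1)}^{\gamma(m)}f'(nt)\,dt$. Hence every non-decreasing $\gamma$ is possible. Each further example may double the worth of a task, or the first $M-1$ examples may be worthless.

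On the other hand, the table with $B_{n,1}=\min(n,2)$ and $B_{n,2}=n$ is not attainable for $N\ge3$, although it is monotone and concave in each index. By (P2), if a second example adds nothing about the prior when there is one task, it adds nothing when there are many.

## 4 The Risk on Multiple Tasks

We now return to the quantity in (1).

**Theorem 6.** *A table $T$ is attainable as $(\overline R_{n,m})_{m\ge1}$ if and only if it is non-negative and non-increasing in $n\in[N]$ and $m\in[M]$.*

**Proof.** Necessity is lemma 2. For sufficiency, choose $\Lambda>NMT_{1,1}$. Apply theorem 4 with $M+1$ in place of $M$, with $K=N$, and with
$$b_j=\Lambda j^2,\qquad r_j(1)=2\Lambda(N+1-j),\qquad r_j(k)=T_{j,k-1}\quad(k\ge2).$$
For $m\ge1$,
$$b_j+n\psi_j(m)=\Lambda(j-n)^2+\Lambda n(2N+2-n)+n\sum_{k=1}^{m-1}T_{j,k}.$$
This is least at $j=n$. So $(C_{n,m+1}-C_{n,m})/n=T_{n,m}$. $\square$

For instance, a task learnt alone may still have risk close to $1$ after $M$ examples, while two tasks learnt together have almost no risk after one example each. The construction pays for this with a large risk $\overline R_{n,0}$ on the first example. The cumulative risk includes that term, and so obeys further constraints.

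### 4.1 The $a+b/n$ Law for Cumulative Risk

**Definition 2.** The *envelope* of a table $T$ is
$$\widehat T_{n,m}=\min\,(b+an+\varepsilon nm),$$
where the minimum is over all $a,b,\varepsilon\ge0$ such that $b+an'+\varepsilon n'm'\ge T_{n',m'}$ throughout the table.

Clearly $T\le\widehat T$, and each entry of $\widehat T$ is the value of a linear program. Put $\kappa_n=1-(1-1/n)^n$, which decreases to $1-1/e$.

**Theorem 7.**

1. *If $T$ is attainable as $C$, then $T$ satisfies (P2) and $T_{n,m}\ge\kappa_n\widehat T_{n,m}$.*
2. *If $T$ satisfies (P2), then $\widehat T$ is attainable as $C$.*
3. *For every $n\le N$ and $m$ with $nm\le M$, the constant $\kappa_n$ in part 1 is the best possible.*

**Proof.** *Part 1.* Changing each entry of $T$ by at most $\delta$ changes $\widehat T$ by at most $\delta$. So it suffices to treat the table $C$ of a model, for which (P2) is in lemma 2.

Fix $n$, $m$ and $0\le k<n$. Let $\phi(l)$ be the increase in $h$ when $l$ examples of a new task are added to a $(k,m)$-sample. By (5), $\phi$ is concave and non-decreasing, with $\phi(0)=0$. So there are $a,\varepsilon\ge0$ such that $\phi(l)\le a+\varepsilon l$ for all $l$, with equality at $l=m$.

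Add an $(n',m')$-sample of new tasks to the $(k,m)$-sample. Monotonicity of $h$ and (5) give
$$C_{n',m'}\le C_{k,m}+n'\phi(m')\le C_{k,m}+an'+\varepsilon n'm'.$$
Thus $a$, $\varepsilon$ and $b=C_{k,m}$ are admissible in definition 2. Since $\phi(m)=C_{k+1,m}-C_{k,m}$, we obtain
$$\widehat C_{n,m}\le C_{k,m}+n\,(C_{k+1,m}-C_{k,m}).$$
Equivalently, $\widehat C_{n,m}-C_{k+1,m}\le(1-1/n)(\widehat C_{n,m}-C_{k,m})$. Iterating from $C_{0,m}=0$ proves the claim.

*Part 2.* Non-negative $a,b,\varepsilon$ are admissible exactly when $a+\varepsilon l\ge\psi_b(l)$ for all $l$. Let $\widehat\psi_b$ be the least concave majorant of $\psi_b$ on $\{0,\dots,M\}$. Like $\psi_b$, it is non-decreasing and vanishes at $0$, so it has supporting lines with $a,\varepsilon\ge0$. Hence
$$\widehat T_{n,m}=\min_{b\ge0}\,[\,b+n\widehat\psi_b(m)\,],$$
and one value of $b$ for each entry is enough.

The slopes of a least concave majorant are given by the formula [4]
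$$\Delta\widehat\psi_b(k)=\min_{u<k}\,\max_{v\ge k}\,\frac{\psi_b(v)-\psi_b(u)}{v-u}.$$
They are non-increasing in $b$ by lemma 5, and non-increasing in $k$ by concavity. Theorem 4 now applies.

*Part 3.* Put $d=nm$. Let $\pi$ be a polynomial in $t_1,\dots,t_q$, of degree less than $d$ in each variable, with $d^q$ independent standard Gaussian coefficients. A task is $\theta=(\pi,\tau)$, with $\tau$ uniform on $[q]$. An example consists of $\tau$, an input $x$ uniform on $[q]$, and the coefficients of $\pi|_{t_\tau=x}$ with independent Gaussian noise of variance $\sigma^2$. Equation (8) holds as before.

As $q\to\infty$, the $\tau_i$ and the $x_{ij}$ of an $(n',m')$-sample are distinct with probability tending to $1$. The kernel of $G$ then consists of the multiples of $\prod_{i,j}(t_{\tau_i}-x_{ij})$, and has dimension $(d-m')_+^{n'}\,d^{\,q-n'}$. Dividing by $d^q$ and using lemma 1, we see that
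$$T_{n',m'}=1-(1-m'/d)_+^{n'}$$
is attainable. Here $T_{n,m}=\kappa_n$. But $\widehat T_{n,m}\ge T_{1,nm}=1$, because $b+an+\varepsilon nm\ge b+a+\varepsilon nm$. $\square$

Dividing part 1 by $nm$ gives (3). The theorem also provides a test for a proposed table. If it fails the conditions in part 1, it is not attainable. If it passes, it is within a factor $e/(e-1)$ of an attainable table.

Parts 1 and 3 give the sharp inequality
$$C_{1,nm}\le C_{n,m}/\kappa_n.$$
One might expect a fixed number of examples to carry the most information when spread over many tasks. In fact two examples of one task can carry up to $4/3$ times as much as one example from each of two tasks. The inequality does not follow from lemma 2: the table $C_{n,m}=m$ satisfies every conclusion of that lemma and violates it.

### 4.2 Unequal Sample Sizes

Consider five tasks with sample sizes $\mathbf m=(m_1,\dots,m_5)\in[M]^5$. Let $z^{\mathbf m}$ be the sample, and put $B(\mathbf m)=I(\pi;z^{\mathbf m})$. Definition 1 and lemma 1 apply to these five-task tables unchanged.

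A function $g$ on the subsets of $[k]$ is *almost entropic* if it is a limit of functions $S\mapsto H(X_S)$, where $X_1,\dots,X_k$ take finitely many values and $X_S=(X_i)_{i\in S}$. These functions form a closed convex cone [20]. Matúš [13] proved that the cone is not polyhedral for $k=4$. Yashfe [19, theorem 1] proved that no algorithm decides, given $k$ and an integer-valued $g$, whether $g$ is almost entropic.

**Theorem 8.** *Let $M=6\cdot2^k+5$. For set functions on $[k]$ with $g(\emptyset)=0$ and $g([k])=1$, there is a rational affine map $g\mapsto B_g$, computable from $k$, such that $B_g$ is an attainable five-task table if and only if $g$ is almost entropic.*

**Proof.** See section 6. $\square$

Every non-zero almost entropic function can be scaled so that $g([k])=1$. The two results just quoted therefore give the following.

**Corollary 9.** *It is undecidable whether a given rational five-task table is attainable. For $M=101$, no finite list of linear inequalities describes the attainable five-task tables.*

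## 5 Conclusion

When all tasks have the same sample size, the possible costs of learning the prior and the possible instantaneous risks after the first example have complete and elementary descriptions. The $a+b/n$ law need not hold for instantaneous risk. It holds for cumulative risk in every model, as an envelope and up to the sharp factor $e/(e-1)$. With unequal sample sizes, no algorithm recognises the attainable tables.

We have not found an exact description of the attainable tables $C$, and the case of two to four tasks with unequal sample sizes is also open. Our constructions use examples with many output coordinates, and it would be interesting to know what further constraints come from binary labels.

## 6 Proof of theorem 8

List the subsets of $[k]$ as $S_1,\dots,S_L$, where $L=2^k$. Put $D=2L+1$ and $c_\tau=\tau(L+1)$ for $\tau\in[5]$, so that $M=c_5+L$.

For $\mathbf l\in\{0,\dots,L\}^5$, define $S(\mathbf l)\subseteq[k]$ as follows. If $l_5>0$, then $S(\mathbf l)=[k]$. Otherwise $S(\mathbf l)$ is the union of those $S_j$ for which $L-l_2<j\le l_1$ or $L-l_4<j\le l_3$. Let
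$$\Psi(\mathbf l)=\min(L,l_1+l_2)+\min(L,l_3+l_4)+g(S(\mathbf l)).$$
Define $B_g(\mathbf m)$ to be the average, over all $(\tau_1,\dots,\tau_5)\in[5]^5$, of the following value.

* **(a)** If two of the $\tau_i$ coincide, or some $m_i>c_{\tau_i}+L$, the value is $(d+1)D$, where $d$ is the number of distinct $\tau_i$.
* **(b)** Otherwise the value is $5D+\Psi(\mathbf l)$, where $l_{\tau_i}=(m_i-c_{\tau_i})_+$.

Suppose that $m_i=c_i+l_i$ with $0\le l_i\le L$. Any permutation other than the identity has some $\tau_i<i$, and so falls under (a). Hence
$$B_g(\mathbf c+\mathbf l)-B_g(\mathbf c)=5^{-5}\,\Psi(\mathbf l).\tag{10}$$

**Lemma 10.** *If $g$ is almost entropic, then $B_g$ is attainable.*

**Proof.** Take many independent copies of variables whose entropies approximate $g$, and replace all atypical sequences by one fixed value. This gives a sequence of variables $X=(X_1,\dots,X_k)$ and finite fields $\mathbb F$ such that $|\mathbb F|\to\infty$, $X$ takes at most $|\mathbb F|$ values, and $H(X_S)/\log|\mathbb F|\to g(S)$. Encode each $X_S$ injectively in $\mathbb F$, and measure information in units of $\log|\mathbb F|$.

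Choose $\rho_j,\rho'_j\in\mathbb F$ for $j\in[L]$, and $Q_1,\dots,Q_5\in\mathbb F^D$, uniformly and independently of everything else. Put
$$W=(X,\rho,\rho')\in\mathbb F^D,\qquad \pi=(W,Q_1,\dots,Q_5).$$
A task draws a type $\tau\in[5]$ and a non-zero $u\in\mathbb F$ uniformly. It then forms messages $\mu_1,\dots,\mu_M\in\mathbb F^D$, padding scalars with zeros:

* $\mu_1=W+uQ_\tau$.
* For $l\in[L]$ and $j=L+1-l$, the message $\mu_{c_\tau+l}$ is $\rho_l$, $\ \rho_j+X_{S_j}$, $\ \rho'_l$, $\ \rho'_j+X_{S_j}$ or $X$, according as $\tau=1,2,3,4$ or $5$.
* $\mu_t=W$ for $t>c_\tau+L$.
* All other messages are zero.

For each $t$, the task independently draws a uniformly random $\mathbb F^D$-valued polynomial $p_t$ of degree less than $t$ with $p_t(0)=\mu_t$. An example is $(x,\tau,u,p_1(x),\dots,p_M(x))$, with $x$ uniform and non-zero.

Outside an event of probability $O(1/|\mathbb F|)$, the inputs in the sample are distinct, and so are the five values of $u$. That event contributes $o(1)$ to $B(\mathbf m)$. With distinct inputs, $m$ examples of a task determine $\mu_1,\dots,\mu_m$ and reveal nothing further about $\pi$, since their values of $p_t$ are uniform for $t>m$. So, up to $o(1)$, $B(\mathbf m)$ is the entropy of the released messages given the types and the $u$'s.

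In case (a) these messages determine, and are determined by, $W$ and the $Q_\tau$ of the types present. Their entropy tends to $(d+1)D$.

In case (b) the five first messages are uniform and independent of $W$, and contribute $5D$. Types 1 and 2 release at least one of $\rho_j$ and $\rho_j+X_{S_j}$ for exactly $\min(L,l_1+l_2)$ indices $j$. Each such index contributes one independent uniform symbol. It also reveals $X_{S_j}$ when both are released, which happens for $L-l_2<j\le l_1$. Types 3 and 4 behave in the same way, and type 5 reveals $X$ if $l_5>0$. The entropy therefore tends to $5D+\Psi(\mathbf l)$.

Thus the rescaled tables tend to $B_g$, which is attainable by lemma 1. $\square$

For the converse we use conditional entropy and mutual information notation for an almost entropic function $f$. We need the standard Shannon-type inequality
$$f(Y\mid V'')\le f(Y\mid V)+f(Y\mid V')+I(V;V'\mid V'')\tag{11}$$
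and the following form of the Ahlswede–Körner lemma.

**Lemma 11** ([11]; see [3, proposition 3.6]). *Let $f$ be almost entropic, and let $V,V',E$ be subsets of its ground set. Then $f$ has an almost entropic extension by one element $Y$ such that $f(Y\mid VV')=0$ and*
$$I(V;Y)=I(V;E),\qquad I(V';Y)=I(V';E),\qquad I(VV';Y)=I(VV';E).$$

**Lemma 12.** *If $B_g$ is attainable, then $g$ is almost entropic.*

**Proof.** Take models whose tables tend to $B_g$, and write $\approx$ for equality up to a term that tends to zero along this sequence. Mutual information is approximated by finite partitions, so we may assume that the examples in each model take finitely many values. Then
$$H(z^{\mathbf m})=B(\mathbf m)+\sum_i H(z_{i1},\dots,z_{im_i}\mid\pi).$$
Let $f$ be $5^5$ times the entropy function of the remaining examples conditional on $z^{\mathbf c}$. It is a non-negative combination of entropy functions, and hence almost entropic. By (10), its value on the next $l_i$ examples of each task $i$ is
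$$\Psi(\mathbf l)+\sum_i\phi_i(l_i)+o(1).\tag{12}$$
Here the $\phi_i$ depend on the model, and $\phi_i(0)=0$.

For $S=S_j$, let $P_S$ consist of the next $j$ examples of task 1 and the next $L+1-j$ examples of task 2. Define $P'_S$ in the same way from tasks 3 and 4. Let $E$ be the next example of task 5. The $\phi_i$ in (12) cancel from mutual informations between disjoint groups of tasks. So for all $S,U\subseteq[k]$,
$$\begin{aligned}
&I(P_S;E)\approx I(P'_S;E)\approx I(P_SP'_S;E)\approx g(S),\\
&I(P_S;P'_U)\approx g(S)+g(U)-g(S\cup U),\\
&I(P_S;P'_S\mid E)\approx0,\\
&I(P_S;E\mid P'_U)\approx g(S\cup U)-g(U).
\end{aligned}$$
Apply lemma 11 to $(P_S,P'_S,E)$ for each $S$ in turn, and call the new element $Y_S$. The first line gives
$$f(Y_S)\approx g(S),\qquad f(Y_S\mid P_S)\approx f(Y_S\mid P'_S)\approx0.$$

We now use (11) three times. Taking $(V,V',V'')=(P_S,P'_S,E)$ gives $f(Y_S\mid E)\approx0$. Taking $(P_S,E,P'_U)$ gives $f(Y_S\mid P'_U)\approx0$ whenever $S\subseteq U$. Taking $(P'_U,E,\emptyset)$ then gives
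$$f\big((Y_S)_{S\subseteq U}\big)\le g(U)+o(1).\tag{13}$$

In the other direction, $I(Y_S;Y_U)\le I(P_S;P'_U)+o(1)$ for all $S$ and $U$, so
$$f(Y_SY_U)\ge g(S\cup U)-o(1).$$
Together with (13) for $S\cup U$, this shows that $f(Y_{S\cup U}\mid Y_SY_U)\approx0$. By induction on $|U|$, we have $f\big(Y_U\mid (Y_{\{i\}})_{i\in U}\big)\approx0$. Combining this with $f(Y_U)\approx g(U)$ and (13) gives
$$f\big((Y_{\{i\}})_{i\in U}\big)\approx g(U)\qquad\text{for all }U\subseteq[k].$$
Thus $g$ is a limit of almost entropic functions, and so is almost entropic. $\square$

Lemmas 10 and 12 prove the theorem.
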